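\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\T}{^{\!\top}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Principal component error in factor models\\ with arbitrary specific returns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a statistical factor model, the ratio of the average bulk eigenvalue to a leading sample eigenvalue estimates the squared distance from a principal component to the true factor subspace. This is known in the limit of many variables, provided the noise becomes isotropic across observations. We ask what the ratio measures when nothing is assumed about the noise. For Gaussian factor returns, we show that it remains a \emph{floor} for the error, in the sense of explicit moment inequalities valid for every noise matrix, dimension and sample size. The only correction is an explicit term for the noise lying inside the factor subspace. When that term vanishes, the constants are best possible, and isotropic noise is the unique case of equality in the main inequality. The proof combines a monotone change of variables with a Jacobian that relates eigenvector overlaps to eigenvalue gaps. We also obtain simultaneous confidence floors for individual components, and a floor that holds for every Gaussian sample with no factor model at all.
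\end{abstract}

\noindent\textbf{Keywords:} statistical factor model, principal component analysis, out-of-subspace error, heteroskedasticity, finite sample, monotone map

\section{Introduction}

A $p\times n$ matrix of returns follows a $k$-factor model if
\[
Y=BF+Z,
\]
where $B$ holds the factor exposures, $F$ the factor returns on $n$ dates, and $Z$ the specific returns, or noise. The leading sample eigenvectors $h_1,\dots,h_k$ estimate the factor subspace $\cB=\operatorname{col}(B)$. Let $\theta_j$ be the $j$th eigenvalue of $Y\T Y$, and let $\ell$ be the average of its $n-k$ trailing eigenvalues. Bernstein et al.\ (2026) prove that
\begin{equation}\label{eq:known}
\sin^2\angle(h_j,\cB)-\ell/\theta_j\longrightarrow0
\end{equation}
as $p\to\infty$ with $n$ fixed. The \emph{out-of-subspace error} of $h_j$ is therefore estimable, and $\ell/\theta_j$ is an asymptotic floor for its total error.

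Their argument asks almost nothing of $F$, but it needs $Z\T Z/p$ to converge to a multiple of the identity. This isotropy fails at finite $p$. It fails even in the limit if specific volatility changes over time, if specific returns are serially correlated, or if a factor has been omitted. In this article we exchange the roles of the two components. We fix a law for $F$ and ask what $\ell/\theta_j$ certifies when $Z$ is an arbitrary matrix.

\paragraph{The main result.}
Let the factor returns be i.i.d.\ Gaussian, and let $\eta_1,\dots,\eta_k$ be the principal angles between $\operatorname{span}(h_1,\dots,h_k)$ and $\cB$. Theorem~\ref{thm:main} shows that, for every $p$, every $n>k$ and every $Z$,
\begin{align}
\E\Bigg(\prod_{j=1}^k\frac{\cos^2\eta_j}{1-\ell/\theta_j}\Bigg)^{n-k}&\le e^{\kappa^2/2},\label{eq:moment}\\
\frac1k\sum_{j=1}^k\E\,\frac{\cos^2\angle(h_j,\cB)}{1-\ell/\theta_j}&\le1+\frac{\kappa^2}{4k(n-k)}.\label{eq:mean}
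\end{align}
Each fraction divides a true accuracy by the accuracy that \eqref{eq:known} predicts. The number $\kappa$ is the size of the noise \emph{inside} $\cB$, in units of factor volatility. The rest of the noise does not appear in the bounds. When $\kappa=0$, either inequality is an equality exactly when $Z\T Z$ is a multiple of the identity. The identity behind \eqref{eq:known} is thus the equality case of a general inequality, and every departure from isotropy makes the predicted accuracy too optimistic on average.

\paragraph{The source of the inequality.}
Consider the map that projects the in-subspace returns onto the leading eigenspace of $Y\T Y$. It is the gradient of a convex function, and it moves its argument toward the origin, where the Gaussian density is larger. Such a map cannot expand volume on average. Its Jacobian is at least the random variable on the left of \eqref{eq:moment}.

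\paragraph{Individual components and arbitrary factor paths.}
Theorem~\ref{thm:each} gives an inequality, again with the best constant, that controls each $h_j$ separately. Theorem~\ref{thm:path} allows any factor path when the noise is rotation invariant in time. It compares the expected error directly with the expectation of $\sum_j\ell/\theta_j$.

\medskip
Section~\ref{sec:lit} reviews the literature. Sections~\ref{sec:model} and~\ref{sec:gram} set up the model and reduce it to $n\times n$ matrices. Sections~\ref{sec:main}--\ref{sec:path} state and prove the three theorems, and Section~\ref{sec:prior} compares them with the closest earlier results. Two supporting lemmas appear in the Appendix.

\section{Related literature and new contributions}\label{sec:lit}

\subsection{Isotropic and anisotropic noise}

Asymptotic isotropy of the noise Gram matrix underlies the high-dimension, low-sample-size theory of Hall et al.\ (2005), Jung et al.\ (2012) and Yata and Aoshima (2012). Versions of \eqref{eq:known} are due to Goldberg et al.\ (2022) for one factor, and to Gurdogan and Shkolnik (2024, 2026) and Bernstein et al.\ (2026) for several. Work on heteroskedastic noise, such as Jones (2001) and Zhang et al.\ (2022), adopts a richer noise model and modifies the estimator. We keep ordinary principal components and adopt no noise model.

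\subsection{Antecedents of the methods}

Changing variables in a Gaussian integral by a monotone map is an established technique; see \"Ust\"unel and Zakai (2000) and Cordero-Erausquin (2002). Interpolating such a map with the identity follows McCann (1997). The infinitesimal form of our argument is the identity of Stein (1981), which Cand\`es et al.\ (2013) apply to spectral estimators. The proof of Theorem~\ref{thm:each} uses the Kac--Rice counting method (Aza\"is and Wschebor, 2009), which Choi et al.\ (2017) use to test the rank of a signal in white Gaussian noise. Nonnegative statistics with mean at most one are known as e-values (Vovk and Wang, 2021).

\subsection{Our contributions}

We identify a monotone map whose Jacobian compares principal component accuracy with the sample spectrum. To our knowledge, the resulting inequality and its equality case are new, as are Theorems~\ref{thm:each} and~\ref{thm:path}. None of them needs an eigenvalue gap, pervasive loadings or any growth of $p$ or $n$.

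\section{The factor model and the assumptions}\label{sec:model}

Let $1\le k<n$ and $k\le p$. Let $Y=BF+Z$, where $B\in\R^{p\times k}$ is deterministic of rank $k$. For a positive definite factor covariance $\Sigma_f$, write
\[
B\Sigma_fB\T=b\,\Delta_0\,b\T,
\]
where $\Delta_0$ is a $k\times k$ diagonal matrix with nonincreasing entries and $b=[b_1\cdots b_k]$ has orthonormal columns, the \emph{principal directions}. Put $\Pi=bb\T$ and $\Pi^\perp=I-\Pi$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices.

Let $\theta_1\ge\dots\ge\theta_n\ge0$ be the eigenvalues of $W=Y\T Y$. Only their ratios matter, so we omit the usual scaling by $np$. For $\theta_j>0$, the $h_j$ are corresponding orthonormal eigenvectors of $YY\T$. The average bulk eigenvalue, with any zeros included, is
\[
\ell=\frac1{n-k}\sum_{i>k}\theta_i .
\]

Theorems~\ref{thm:main} and~\ref{thm:each} use one assumption.

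\begin{assumption}[Gaussian factor returns]\label{asm:gauss}
The columns of $F$ are i.i.d.\ $N(0,\Sigma_f)$ and independent of $Z$.
\end{assumption}

Under Assumption~\ref{asm:gauss} we condition on $Z$, so that $Z$ is any fixed matrix, and we set
\[
\kappa=\|\Delta_0^{-1/2}b\T Z\|.
\]

\begin{remark}[The size of $\kappa$]\label{rem:kappa}
With pervasive loadings, $\Delta_0/p$ has a positive definite limit. Then $\kappa\to0$ whenever $\|b\T Z\|=o(\sqrt p)$, which is property (P2) of Bernstein et al.\ (2026). Their equity calibration with $k=3$, $n=63$ and $p=3000$ gives $\kappa^2$ a mean of about $1.6$. The right side of \eqref{eq:mean} is then about $1.002$.

We may take $\kappa=0$ exactly if the columns of $Y$ are i.i.d.\ centered Gaussian and their covariance maps $\cB$ onto itself. Indeed, $\Pi Y$ and $\Pi^\perp Y$ are then independent, and can serve as $BF$ and $Z$. This includes the Gaussian spiked model.
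\end{remark}

Theorem~\ref{thm:path} uses the following assumption instead.

\begin{assumption}[Rotation invariance in time]\label{asm:rot}
The matrix $b\T Y$ has a density and is independent of $\Pi^\perp Y$. The law of at least one of these two matrices is unchanged under right multiplication by every $n\times n$ orthogonal matrix.
\end{assumption}

For example, let the columns of $Z$ be i.i.d.\ $N(0,\Delta)$, with $\Delta$ positive definite and $\Delta\cB\subseteq\cB$. Then Assumption~\ref{asm:rot} holds for every factor path independent of $Z$, random or not.

\section{Gram reduction}\label{sec:gram}

Splitting the data along $\cB$ and $\cB^\perp$ gives
\begin{equation}\label{eq:split}
W=E+XX\T,\qquad X:=Y\T b\in\R^{n\times k},\qquad E:=Z\T\Pi^\perp Z .
\end{equation}
Let $w_1,\dots,w_n$ be orthonormal eigenvectors of $W$, chosen so that $Yw_j=\sqrt{\theta_j}\,h_j$ when $\theta_j>0$. Put $x_i=X\T w_i$. Then $x_i=0$ if $\theta_i=0$, and otherwise
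\begin{equation}\label{eq:dual}
x_i=\sqrt{\theta_i}\;b\T h_i,\qquad \|x_i\|^2=\theta_i\cos^2\angle(h_i,\cB).
\end{equation}
Under Assumption~\ref{asm:gauss}, $E$ is fixed, and $X$ is Gaussian with mean $Z\T b$ and independent rows of covariance $\Delta_0$. Under either assumption, Lemma~\ref{lem:ties} of the Appendix gives $\theta_1>\dots>\theta_{k+1}$ almost surely. All the denominators below are therefore nonzero.

\section{A floor for the subspace error}\label{sec:main}

\subsection{The inequality}

For each $i>k$, define the $k\times k$ matrix
\[
A_i=\sum_{j=1}^k\frac{b\T h_jh_j\T b}{1-\theta_i/\theta_j}.
\]

\begin{theorem}[A floor for every noise matrix]\label{thm:main}
Let Assumption~\ref{asm:gauss} hold, and let $Z$ be any matrix.
\begin{enumerate}
\item[(i)] For $0<t\le1$,
\begin{equation}\label{eq:master}
\E\prod_{i=k+1}^n\det\big((1-t)I_k+tA_i\big)\le\exp\Big(\frac{t\kappa^2}{4-2t}\Big).
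\end{equation}
\item[(ii)] Inequalities \eqref{eq:moment} and \eqref{eq:mean} hold.
\item[(iii)] If $\kappa=0$, then each of \eqref{eq:moment}, \eqref{eq:mean} and \eqref{eq:master} is an equality if and only if $Z\T Z$ is a multiple of $I_n$.
\end{enumerate}
\end{theorem}

The large exponent in \eqref{eq:moment} yields a confidence statement. By Markov's inequality, with probability at least $1-\alpha$,
\[
\prod_{j=1}^k\cos^2\eta_j\le\exp\Big(\frac{\log(1/\alpha)+\kappa^2/2}{n-k}\Big)\prod_{j=1}^k\Big(1-\frac\ell{\theta_j}\Big).
\]

\begin{remark}[Limits of the conclusion]
Some condition must keep the factors from aligning with the noise. If $b\T Z=0$, $ZF\T=0$ and $Z$ is small but nonzero, then every $\eta_j$ vanishes although $\ell>0$. Also, $\ell/\theta_j$ gives no ceiling under arbitrary noise. A strong omitted factor orthogonal to $\cB$ makes $h_1$ nearly orthogonal to $\cB$, while $\ell/\theta_1$ is nearly zero.
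\end{remark}

\subsection{Proof of the inequality}

We prove a more general statement, in which the number of eigenvectors need not equal the number of columns of $X$.

\begin{proposition}\label{prop:map}
Let $E$ be a symmetric $n\times n$ matrix. Let $X\in\R^{n\times q}$ be Gaussian with mean $X_0$ and independent rows of positive definite covariance $C$, and put $\kappa=\|X_0C^{-1/2}\|$. Let $(\theta_i,w_i)$ be the eigenpairs of $E+XX\T$ in nonincreasing order, and put $x_i=X\T w_i$. Fix $1\le r<n$ and $0<t\le1$. On the open set $U=\{X:\theta_r>\theta_{r+1}\}$, define
\[
P=\sum_{j\le r}w_jw_j\T,\qquad Q=I-P,\qquad
D_t=\prod_{i>r}\det\Big((1-t)I_q+t\sum_{j\le r}\frac{x_jx_j\T}{\theta_j-\theta_i}\Big).
\]
Then $\E[1_UD_t]\le\exp\big(t\kappa^2/(4-2t)\big)$. If $X_0=0$, then moreover
\begin{equation}\label{eq:strong}
\E\Big[1_UD_t\exp\big(t(1-t/2)\|QXC^{-1/2}\|^2\big)\Big]\le1 .
\end{equation}
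\end{proposition}

\begin{proof}
By Fatou's lemma we may assume $t<1$. The projector $P$ depends smoothly on $X\in U$, and so does
\[
T(X)=(1-t)X+tPX=X-tQX .
\]

\emph{Step 1: $T$ is injective.}
Let $X,X'\in U$ have projectors $P,P'$. By Ky Fan's principle, $P$ maximizes $\tr P(E+XX\T)$ among orthogonal projectors of rank $r$, and $P'$ does the same for $X'$. Adding the two resulting inequalities cancels $E$ and leaves
\[
\tr(P-P')(XX\T-X'X'^{\top})\ge0 .
\]
Expanding squares shows that
\[
2\langle PX-P'X',X-X'\rangle=\|P(X-X')\|^2+\|P'(X-X')\|^2+\tr(P-P')(XX\T-X'X'^{\top}).
\]
Hence $\langle T(X)-T(X'),X-X'\rangle\ge(1-t)\|X-X'\|^2$.

\emph{Step 2: the Jacobian of $T$ is at least $D_t$.}
For a direction $\Xi\in\R^{n\times q}$, use the orthonormal coordinates $\xi_i=\Xi\T w_i\in\R^q$. Put
\[
L_{ij}(\Xi)=w_i\T(\Xi X\T+X\Xi\T)w_j=\langle\xi_i,x_j\rangle+\langle x_i,\xi_j\rangle .
\]
The derivative of the spectral projector in the direction $\Xi$ is
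\[
\dot P=\sum_{j\le r<i}\frac{L_{ij}(\Xi)}{\theta_j-\theta_i}\,(w_iw_j\T+w_jw_i\T),
\]
so $\langle\Xi',\dot PX\rangle=\sum_{j\le r<i}L_{ij}(\Xi)L_{ij}(\Xi')/(\theta_j-\theta_i)$. The derivative $dT$ is therefore symmetric, with quadratic form
\[
\sum_{j\le r}\|\xi_j\|^2+\Big[(1-t)\sum_{i>r}\|\xi_i\|^2+t\sum_{j\le r<i}\frac{L_{ij}(\Xi)^2}{\theta_j-\theta_i}\Big].
\]
The bracketed form is positive semidefinite. Its restriction $N$ to the coordinates $(\xi_i)_{i>r}$ is positive definite and block diagonal, with exactly the blocks that appear in $D_t$. Let $R$ be the Schur complement of $N$ in the bracketed form. Then $R$ is positive semidefinite, and
\[
\det dT=\det N\,\det(I+R)\ge\det N=D_t .
\]

\emph{Step 3: the change in the density.}
Put $u=XC^{-1/2}$ and $a=X_0C^{-1/2}$. The density $\varphi$ of $X$ is proportional to $e^{-\|u-a\|^2/2}$, and $T(X)C^{-1/2}=u-tQu$. Thus
\begin{equation}\label{eq:dens}
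\log\frac{\varphi(T(X))}{\varphi(X)}
=t\Big(1-\frac t2\Big)\|Qu\|^2-t\langle Qu,a\rangle\ge-\frac{t\kappa^2}{4-2t},
\end{equation}
where the inequality comes from completing the square.

\emph{Conclusion.}
By Steps 1 and 2 and the change of variables formula,
\[
\int_UD_t\,\varphi(T(X))\,dX\le\int_U\det(dT)\,\varphi(T(X))\,dX=\int_{T(U)}\varphi\le1 .
\]
Substituting \eqref{eq:dens} gives both assertions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Apply Proposition~\ref{prop:map} to \eqref{eq:split} with $q=r=k$. The set $U$ has probability one, and $\sum_{j\le k}x_jx_j\T/(\theta_j-\theta_i)=A_i$ by \eqref{eq:dual}.

(ii) The singular values of $b\T[h_1\cdots h_k]$ are the $\cos\eta_j$. Hence
\[
D_1=\prod_{j\le k}\frac{\cos^{2(n-k)}\eta_j}{\prod_{i>k}(1-\theta_i/\theta_j)}
\ge\Bigg(\prod_{j\le k}\frac{\cos^2\eta_j}{1-\ell/\theta_j}\Bigg)^{n-k}
\]
by the inequality of arithmetic and geometric means. This proves \eqref{eq:moment}.

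Next, Jensen's inequality and (i) give $\E[t^{-1}\log D_t]\le\kappa^2/(4-2t)$ for $t<1$. For $s\ge0$, the quantity $t^{-1}\log(1-t+ts)$ increases to $s-1$ as $t\downarrow0$, and it is at least $-2\log2$ for $t\le1/2$. Apply this to the eigenvalues of the $A_i$. Monotone convergence gives
\begin{equation}\label{eq:trace}
\E\sum_{i>k}\tr A_i\le k(n-k)+\kappa^2/4 .
\end{equation}
By convexity of the reciprocal,
\[
\sum_{i>k}\tr A_i=\sum_{j\le k}\sum_{i>k}\frac{\cos^2\angle(h_j,\cB)}{1-\theta_i/\theta_j}
\ge(n-k)\sum_{j\le k}\frac{\cos^2\angle(h_j,\cB)}{1-\ell/\theta_j},
\]
and \eqref{eq:mean} follows.

(iii) Since $\kappa=0$, we have $E=Z\T Z$. Suppose $E=cI_n$. Then $\theta_i=c$ for $i>k$, and $x_1,\dots,x_k$ are orthogonal with $\|x_j\|^2=\theta_j-c$. Every $A_i$ equals $I_k$, and all three inequalities are equalities.

Conversely, suppose $QX=0$ with positive probability. Almost surely on that event, $\operatorname{col}(X)$ is the range of $P$. It is then invariant under $W$, and hence under $E$. So the minors of order $k+1$ of $[X\ \ EX]$ vanish on a set of positive measure. Being polynomials in $X$, they vanish identically, and every $k$-dimensional subspace is invariant under $E$. Every line is an intersection of such subspaces because $k<n$. Thus $E$ is scalar.

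If $E$ is not scalar, we therefore have $QX\ne0$ almost surely. Then \eqref{eq:strong} makes \eqref{eq:master}, and hence \eqref{eq:moment}, strict. Repeating the derivation of \eqref{eq:trace} from \eqref{eq:strong} subtracts $\E\|QX\Delta_0^{-1/2}\|^2>0$ from its right side, so \eqref{eq:mean} is strict too.
\end{proof}

\section{Floors for individual components}\label{sec:each}

\subsection{Out-of-subspace error}

Theorem~\ref{thm:main} controls a product and a sum over the components. To control them one at a time, define
\[
c_{n,k}=\frac{\Gamma(\frac12)\,\Gamma(\frac{n+k-1}2)}{\Gamma(\frac k2)\,\Gamma(\frac n2)}\ \ge1 .
\]
Thus $c_{n,1}=1$ and $c_{n,3}=n$, and $c_{n,k}$ has order $n^{(k-1)/2}$ for fixed $k$.

\begin{theorem}[A floor for each component]\label{thm:each}
Under Assumption~\ref{asm:gauss}, for every $Z$,
\begin{equation}\label{eq:each}
\E\sum_{j=1}^k\frac{\cos^{2(n-1)}\angle(h_j,\cB)}{\prod_{i\ne j}|1-\theta_i/\theta_j|}\le c_{n,k}\,e^{\kappa^2/2},
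\end{equation}
where $i$ runs over $1,\dots,n$. Equality holds if $Z=0$ and $\Delta_0$ is a multiple of $I_k$.
\end{theorem}

\begin{proof}
\emph{Step 1: counting eigenvectors.}
For $w$ in the unit sphere $S^{n-1}$, put $\rho(w)=(I-ww\T)Ww$. Let $V_\epsilon$ be the volume of a ball of radius $\epsilon$ in $\R^{n-1}$. For $v\perp w_j$,
\[
\rho\big((w_j+v)/\|w_j+v\|\big)=(W-\theta_jI)v+O(\|v\|^2).
\]
If $\theta_j$ is simple, the part of $\{\|\rho\|\le\epsilon\}$ near $w_j$ therefore has area $(1+o(1))V_\epsilon/\prod_{i\ne j}|\theta_j-\theta_i|$ as $\epsilon\to0$. The same holds near $-w_j$. By \eqref{eq:dual}, the sum in \eqref{eq:each} is almost surely at most
\begin{equation}\label{eq:count}
\liminf_{\epsilon\to0}\frac1{2V_\epsilon}\int_{S^{n-1}}\|X\T w\|^{2(n-1)}\,1_{\{\|\rho(w)\|\le\epsilon\}}\,dw .
\end{equation}

\emph{Step 2: a small ball bound.}
Fix $w$ and put $y=X\T w$. The rows of $X$ are independent with a common covariance, so $y$ is independent of $(I-ww\T)X$. We have
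\[
\rho(w)=(I-ww\T)Ew+(I-ww\T)Xy .
\]
Given $y$, this is a Gaussian vector in $w^\perp$ whose covariance is $y\T\Delta_0y$ times the identity. Whatever its mean,
\[
\mathbb P(\|\rho(w)\|\le\epsilon\mid y)\le V_\epsilon\,(2\pi\,y\T\Delta_0y)^{-(n-1)/2}.
\]
By Cauchy--Schwarz, $\|y\|^4/(y\T\Delta_0y)\le\|\Delta_0^{-1/2}y\|^2$. The vector $\Delta_0^{-1/2}y$ has the law of $\gamma+a\T w$, where $\gamma\sim N(0,I_k)$, $a=Z\T b\,\Delta_0^{-1/2}$ and $\|a\|=\kappa$.

\emph{Step 3: the constant.}
Apply Fatou's lemma and Tonelli's theorem to \eqref{eq:count}. With $w$ now uniform on the sphere, the left side of \eqref{eq:each} is at most
\[
\frac{|S^{n-1}|}{2(2\pi)^{(n-1)/2}}\;\E\|\gamma+a\T w\|^{n-1}
\le\frac{|S^{n-1}|}{2(2\pi)^{(n-1)/2}}\;e^{\kappa^2/2}\,\E\|\gamma\|^{n-1},
\]
by Lemma~\ref{lem:shift}. Here $|S^{n-1}|=2\pi^{n/2}/\Gamma(\frac n2)$ and $\E\|\gamma\|^{n-1}=2^{(n-1)/2}\Gamma(\frac{n+k-1}2)/\Gamma(\frac k2)$. This proves \eqref{eq:each}.

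\emph{Step 4: equality.}
Let $Z=0$ and, by scaling, $\Delta_0=I_k/2$. All the cosines equal one, and $\theta_i=0$ for $i>k$. In random order, the nonzero eigenvalues have the Wishart density
\[
\frac1{N_{n,k}}\prod_{j\le k}\theta_j^{(n-k-1)/2}e^{-\theta_j}\prod_{i<j\le k}|\theta_i-\theta_j|,
\qquad
N_{n,k}=\prod_{i=1}^k\frac{\Gamma(1+\frac i2)\,\Gamma(\frac{n-k+i}2)}{\Gamma(\frac32)}
\]
(Mehta, 2004, Chapter 17). The $j$th summand is $\theta_j^{k-1}/\prod_{i\le k,\,i\ne j}|\theta_j-\theta_i|$. It cancels every factor that couples $\theta_j$ to the other eigenvalues. The expected sum is therefore
\[
k\,\Gamma\big(\tfrac{n+k-1}2\big)\,N_{n-1,k-1}/N_{n,k}=c_{n,k}.\qedhere
\]
\end{proof}

\begin{corollary}[Simultaneous confidence floors]\label{cor:conf}
Under Assumption~\ref{asm:gauss}, for every $Z$ and $0<\alpha<1$, with probability at least $1-\alpha$, every $j\le k$ satisfies
\[
\sin^2\angle(h_j,\cB)\ge\frac\ell{\theta_j}-\frac{\log(c_{n,k}/\alpha)+\kappa^2/2+(j-1)\log(e\,\theta_1/\theta_j)}{n-1}.
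\]
\end{corollary}

\begin{proof}
Put $c=\cos^2\angle(h_j,\cB)$ and $u=1-\ell/\theta_j$. The eigenvalues $\theta_{j+1},\dots,\theta_n$ have average at least $\ell$, so
\[
\prod_{i\ne j}|1-\theta_i/\theta_j|\le(\theta_1/\theta_j)^{j-1}u^{n-j}.
\]
Let $L=\log(c_{n,k}/\alpha)+\kappa^2/2+(j-1)\log(\theta_1/\theta_j)\ge0$. Markov's inequality, applied to the sum in \eqref{eq:each}, gives $c^{n-1}\le e^Lu^{n-j}$ for all $j$ with probability at least $1-\alpha$. On that event,
\[
c-\frac L{n-1}\le c\,e^{-L/(n-1)}\le u^{(n-j)/(n-1)}\le u+\frac{j-1}{n-1}.\qedhere
\]
\end{proof}

For bounded $k$, $\kappa$ and $\theta_1/\theta_k$, the price of dropping the noise model is thus $O((\log n)/n)$, uniformly in $p$. This allowance does not vanish as $p\to\infty$ with $n$ fixed, so the confidence floor is informative only when $\ell/\theta_j$ exceeds it. Using it requires an upper bound on $\kappa$, as in Remark~\ref{rem:kappa}.

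\subsection{Total error and rotation error}

Because the noise is arbitrary, we may treat all factors but one as noise. The weaker factors then contribute to the floor.

\begin{corollary}[Total error]\label{cor:total}
Under Assumption~\ref{asm:gauss}, for every $Z$ and $j\le k$,
\[
\E\,\frac{\cos^{2(n-j)}\angle(h_j,b_j)}{\prod_{i>j}(1-\theta_i/\theta_j)}\le e^{\kappa^2/2}.
\]
\end{corollary}

\begin{proof}
The columns of $X$ are independent, since $\Delta_0$ is diagonal. Condition on all but the $j$th. Apply Proposition~\ref{prop:map} with $q=1$, $r=j$ and $t=1$ to the vector $Y\T b_j$ and the fixed matrix $Y\T(I-b_jb_j\T)Y$. The standardized mean has norm at most $\kappa$. In each factor of $D_1$, keep only the $j$th term, which is $\theta_j\cos^2\angle(h_j,b_j)/(\theta_j-\theta_i)$.
\end{proof}

The rotation error $\operatorname{RE}_j$ of Bernstein et al.\ (2026) is the error of a noise-free problem with $p=k$. If $\lambda_1>\dots>\lambda_k$ are its sample eigenvalues, the case $Z=0$ of the corollary reads
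\[
\E\,\frac{(1-\operatorname{RE}_j)^{n-j}}{\prod_{j<i\le k}(1-\lambda_i/\lambda_j)}\le1 .
\]
In their limit the $\lambda_i$ are consistently estimable, although $\operatorname{RE}_j$ is not.

\section{Dependent and arbitrary factor paths}\label{sec:path}

We now trade freedom in the noise for freedom in the factors. Expectations in this section are taken over both.

\subsection{Serial correlation and stochastic volatility}

\begin{corollary}\label{cor:mix}
Let the columns of $Z$ be i.i.d.\ $N(0,\Delta)$ with $\Delta\cB\subseteq\cB$. Let $F=\Sigma_f^{1/2}F_0K^{1/2}$, where $F_0$ has i.i.d.\ standard normal entries and $K$ is any random positive definite $n\times n$ matrix. Suppose $F_0$, $K$ and $Z$ are independent. Then \eqref{eq:moment}, \eqref{eq:mean}, \eqref{eq:master}, \eqref{eq:each} and Corollary~\ref{cor:conf} hold with $\kappa$ replaced by $0$.
\end{corollary}

This includes multivariate $t$ factor returns, common stochastic volatility and common serial correlation.

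\begin{proof}
Let $O$ be an independent Haar orthogonal matrix. Replacing $Y$ by $YO$ changes none of the statistics. The matrix $ZO$ has the law of $Z$ and is independent of $FO$. Write a $k\times n$ matrix as $N=(NN\T)^{1/2}V\T$ with $V\T V=I_k$. Given $K$, the density of $F_0K^{1/2}O$ at $N$ is proportional to
\[
\E_O\exp\big(-\tfrac12\tr NO\T K^{-1}ON\T\big)
=\E_J\exp\big(-\tfrac12\tr N\T(J\T K^{-1}J)N\big),
\]
where $J=OV$ is a uniformly distributed orthonormal $k$-frame. This is a mixture of laws with i.i.d.\ centered Gaussian columns. The law of $YO$ is therefore a mixture of the laws in the second paragraph of Remark~\ref{rem:kappa}. Each of them has $\kappa=0$, and the statistics depend on $b$ only through $\cB$.
\end{proof}

\subsection{The expected error}

Write
\[
\mathcal D=\sum_{j=1}^k\sin^2\angle(h_j,\cB),\qquad \widehat{\mathcal D}=\sum_{j=1}^k\frac\ell{\theta_j}
\]
for the aggregate out-of-subspace error and its estimate.

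\begin{theorem}[A floor for the expected error]\label{thm:path}
Let Assumption~\ref{asm:rot} hold.
\begin{enumerate}
\item[(i)] If $k=1$, then $\E\mathcal D\ge\E\widehat{\mathcal D}$. Equality holds if and only if $E$ is almost surely scalar.
\item[(ii)] If $n\ge k+3$, then $\E\mathcal D\ge\dfrac{n-k}n\,\E\widehat{\mathcal D}$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\Pi^\perp Y$ is the invariant matrix, replace $Y$ by its product with an independent Haar matrix. We may thus assume that $X$ is independent of $E$ and has the law of $OX$, with $O$ Haar and independent. It suffices to fix $E$ and $X$ and average over $O$. By Lemma~\ref{lem:ties} and Fubini's theorem, we may assume that $\theta_k>\theta_{k+1}$ for almost every $O$.

\medskip
(i) Here $W=E+\tau uu\T$, with $\tau>0$ fixed and $u$ uniform on $S^{n-1}$. Put
\[
\nu=u\T Eu,\qquad \beta=\langle u,w_1\rangle^2,\qquad d=\theta_1-\nu-\tau\ge0 .
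\]
By \eqref{eq:dual}, $c:=\cos^2\angle(h_1,\cB)=\tau\beta/\theta_1$. Hence $\theta_1\mathcal D=\nu+d+\tau(1-\beta)$. Taking the trace of $W$ gives $(n-1)\ell=\tr E-\nu-d$.

The tangent field $Eu-\nu u=Wu-(\nu+\tau)u$ has spherical divergence $\tr E-n\nu$. Along this field, the Lipschitz function $\theta_1\ge\tau$ has derivative $2\tau\beta d$. Dividing the field by $\theta_1$ and applying the divergence theorem gives
\[
\E[(\tr E-n\nu)/\theta_1]=\E[2cd/\theta_1].
\]
Combining these identities,
\[
(n-1)\,\E[\mathcal D-\widehat{\mathcal D}]=\E\,\frac{(n-2c)d+(n-1)\tau(1-\beta)}{\theta_1}\ge0 .
\]
Equality forces $\beta=1$ almost everywhere. Then every $u$ is an eigenvector of $E$, so $E$ is scalar. If $E$ is scalar, then $\beta=1$ and $d=0$.

\medskip
(ii) Let $M=OXX\T O\T$, so that $W=E+M$. Indices $j,j'$ run from $1$ to $k$, and $i,i'$ from $k+1$ to $n$. Put $g_j=1/\theta_j$, $\sigma=\sum_jg_j$ and $d_{ji}=\theta_j-\theta_i$. Where $\theta_k>\theta_{k+1}$, define
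\[
Q=\sum_iw_iw_i\T,\qquad G=\sum_jg_jw_jw_j\T,\qquad\Omega=QMG-GMQ .
\]
For an orthonormal basis $(e_a)$, let $\partial_{ac}$ denote the derivative at $s=0$ along $\exp\big(s(e_ae_c\T-e_ce_a\T)\big)O$. The quantity
\[
\dv\Omega:=\sum_{a<c}\partial_{ac}\Omega_{ac}=\sum_{a,c}\partial_{ac}(QMG)_{ac}
\]
does not depend on the basis.

\emph{Step 1: integration by parts.}
Let $\chi:\R\to[0,1]$ be smooth, nondecreasing and zero near the origin, and evaluate it at $\theta_k-\theta_{k+1}$. Then $\chi\Omega$ is Lipschitz in $O$, so $\E\dv(\chi\Omega)=0$ by invariance of Haar measure. Along $\sum_{a<c}\Omega_{ac}\partial_{ac}$ we have $\dot W=\Omega M-M\Omega$. For every choice of eigenvectors,
\[
w_j\T\dot Ww_j=-2g_j\|QMw_j\|^2\le0,\qquad w_i\T\dot Ww_i=2w_i\T MGMw_i\ge0 .
\]
So $\theta_k-\theta_{k+1}$ does not increase in this direction. It follows that $\E[\chi\dv\Omega]\ge0$.

\emph{Step 2: the divergence.}
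At a given point, fix the basis $e_a=w_a$. Then
\[
\partial_{ac}W_{rs}=\partial_{ac}M_{rs}=1_{r=a}M_{cs}-1_{r=c}M_{as}+1_{s=a}M_{rc}-1_{s=c}M_{ra}.
\]
The derivatives of $Q$ and $G$ are obtained by multiplying these entries by divided differences. For $Q$, the multiplier is $-1/d_{ji}$ on a mixed pair $\{j,i\}$ and zero otherwise. For $G$, it is $g_j/d_{ji}$ on a mixed pair, $-g_jg_{j'}$ on $\{j,j'\}$ and zero on $\{i,i'\}$. Differentiating $Q$, $M$ and $G$ in turn gives the three lines of
\begin{align*}
\dv\Omega={}&-\sum_{j,i}\frac1{d_{ji}}\Big[\sum_{j'}g_{j'}(M_{jj'}^2+M_{ij'}^2)-g_j(M_{ii}M_{jj}+M_{ij}^2)\Big]\\
&+\sum_{j,i}g_j(M_{jj}-M_{ii})\\
&+\sum_{j,i}g_j(\sigma+g_j)M_{ij}^2-\sum_{j,i}\frac{g_j}{d_{ji}}\Big[\sum_{i'}(M_{ii'}^2+M_{ji'}^2)-M_{ii}M_{jj}-M_{ij}^2\Big].
\end{align*}

\emph{Step 3: a pointwise bound.}
Put $m_{ji}=M_{jj}-M_{ii}$. Discarding the terms $M_{jj'}^2$ with $j'\ne j$ and $M_{ii'}^2$ with $i'\ne i$ leaves
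\begin{align*}
\dv\Omega\le{}&\sum_{j,i}g_j\Big(m_{ji}-\frac{m_{ji}^2}{d_{ji}}\Big)+\sum_{j,i}g_j(\sigma+g_j)M_{ij}^2\\
&-\sum_{j,i}\frac1{d_{ji}}\Big[\sum_{j'\ne j}g_{j'}M_{ij'}^2+g_j\sum_{i'\ne i}M_{ji'}^2\Big].
\end{align*}
Since $1/d_{ji}\ge g_j$, the last sum is at least $\sum_{j,i}g_j\big(\sigma+(n-k-2)g_j\big)M_{ij}^2$. This dominates the second sum when $n\ge k+3$. In the first sum, use $m-m^2/d\le d-m$ and \eqref{eq:dual} to obtain
\[
\dv\Omega\le\sum_{j,i}g_j(d_{ji}-m_{ji})=(n-k)(\mathcal D-\widehat{\mathcal D})+\sum_{j,i}\frac{M_{ii}}{\theta_j}.
\]
For each $j$, \eqref{eq:dual} and Bessel's inequality give
\[
\sum_i\frac{M_{ii}}{\theta_j}\le\sum_{i:\,\theta_i>0}\|b\T h_i\|^2\le k-\sum_{j'}\|b\T h_{j'}\|^2=\mathcal D .
\]
Thus $\dv\Omega\le n\mathcal D-(n-k)\widehat{\mathcal D}$. The right side is bounded. Combine this with Step 1, and let $\chi$ increase to the indicator of $(0,\infty)$.
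\end{proof}

For Gaussian data, the factor model can be removed altogether.

\begin{corollary}[A floor without a factor model]\label{cor:free}
Let the columns of $Y$ be i.i.d.\ $N(0,\Sigma)$, with $\Sigma$ any positive definite matrix. Then both inequalities of Theorem~\ref{thm:path} hold for every fixed $k$-dimensional subspace $\cB$.
\end{corollary}

\begin{proof}
Work in an eigenbasis of $\Sigma$. The law of $Y$ is invariant under sign changes of the coordinates, so $\bar H=\E\sum_{j\le k}h_jh_j\T$ is diagonal. Hence $\E\mathcal D=k-\tr(\Pi\bar H)$ is minimized when $\cB$ is a coordinate subspace. Such a subspace satisfies Assumption~\ref{asm:rot}, and $\widehat{\mathcal D}$ does not depend on $\cB$.
\end{proof}

\section{Relation to prior work}\label{sec:prior}

Theorem 2 of Bernstein et al.\ (2026) and Theorem 2.2 of Gurdogan and Shkolnik (2026) are limits under isotropy. They are two-sided and allow far more general factor laws than Assumption~\ref{asm:gauss}. Theorems~\ref{thm:main} and~\ref{thm:each} are one-sided, but they need neither the limit nor isotropy. In particular, they cover the date-specific volatility shocks that Bernstein et al.\ exclude.

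Those authors also observe in simulation that $\ell/\theta_j$ tends to fall below the error, and leave open how general this is. Theorem~\ref{thm:main}(iii), Corollary~\ref{cor:mix} and Theorem~\ref{thm:path}(i) establish this direction of bias, in the senses stated, at every $p$ and $n$. Their simulation uses $t$ distributions for both factors and noise, so it is not literally covered.

Benaych-Georges and Nadakuditi (2011) find the limiting eigenvector overlaps for randomly oriented low-rank perturbations of matrices with a general limiting spectrum. Nadakuditi (2014) estimates the corresponding singular vector quantities from data. These are the closest results that allow a general noise spectrum. They require $n\to\infty$, and in that regime they are more precise than our floors when the bulk is not flat. Our inequalities hold for each $n$ and each matrix $E$.

Finite-sample analyses include Nadler (2008), Koltchinskii and Lounici (2017) and, for sub-Gaussian models with few observations, Nakayama (2026). Wahl (2022) proves minimax lower bounds for eigenspace estimation. Dinh et al.\ (2026, Theorem 3.1) bound the leading eigenvector error from below, up to a constant, with probability at least $1/16$. These results assume independent observations and are expressed through population quantities. Our floors are expressed through sample eigenvalues. Apart from Theorem~\ref{thm:path}(ii), the expectation bounds in our three theorems are attained.

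\section{Conclusion}

The ratio $\ell/\theta_j$ was derived as an estimate of out-of-subspace error under isotropic noise. With Gaussian factor returns, it remains a floor for every noise matrix, in the sense of Theorems~\ref{thm:main} and~\ref{thm:each} and up to an explicit allowance for in-subspace noise. Isotropy is precisely the condition under which the floor of Theorem~\ref{thm:main} is attained. A researcher who doubts the noise model should not take a small ratio as evidence of accuracy, but can still take a large one as evidence of error.

One constant remains undetermined. For $k\ge2$, isotropic noise shows that the factor $(n-k)/n$ in Theorem~\ref{thm:path}(ii) cannot be raised above one. We have not been able to decide whether it can be raised to one.

\appendix
\section{Supporting results}

\begin{lemma}[No ties]\label{lem:ties}
Let $E$ be a symmetric $n\times n$ matrix and let $k<n$. For almost every $X\in\R^{n\times k}$, the eigenvalues of $W=E+XX\T$ satisfy $\theta_1>\dots>\theta_{k+1}$.
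\end{lemma}

\begin{proof}
Fix $r\le k$. We have $\theta_1+\dots+\theta_r=\max_P(\tr PE+\|PX\|^2)$, where $P$ ranges over orthogonal projectors of rank $r$. This function of $X$ is convex, so it is differentiable almost everywhere. Where it is differentiable, its gradient equals $2PX$ for every maximizer $P$. In addition, for almost every $X$, the restriction of $X\T$ to each eigenspace of $E$ is injective or surjective.

Suppose that $X$ has both properties and that $\theta_r=\theta_{r+1}$. Let $w$ be a corresponding eigenvector. It lies in the range of one maximizer $P$ and in the kernel of another, $P'$. Thus $w\T X=w\T PX=w\T P'X=0$, and so $Ew=\theta_rw$.

The map $X\T$ is then not injective on $\ker(E-\theta_rI)$, so it is surjective there. It is therefore injective on some $k$-dimensional subspace of that kernel. Every nonzero $v$ in this subspace satisfies $v\T Wv>\theta_r\|v\|^2$. Hence $\theta_k>\theta_r$, which contradicts $r\le k$.
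\end{proof}

\begin{lemma}[A shifted moment]\label{lem:shift}
Let $\gamma\sim N(0,I_k)$, let $w$ be independent and uniform on $S^{n-1}$, and let $a\in\R^{n\times k}$. Then
\[
\E\|\gamma+a\T w\|^{n-1}\le e^{\|a\|^2/2}\,\E\|\gamma\|^{n-1}.
\]
\end{lemma}

\begin{proof}
For fixed $v\in\R^k$,
\[
\E\|\gamma+v\|^{n-1}=\E\big[\|\gamma\|^{n-1}e^{\langle\gamma,v\rangle-\|v\|^2/2}\big]\le\E\big[\|\gamma\|^{n-1}e^{\langle\gamma,v\rangle}\big].
\]
Weighting the law of $\gamma$ by $\|\gamma\|^{n-1}$ gives the law of $R\omega$, where $R^2\sim\chi^2_{n+k-1}$ and $\omega$ is independent and uniform on $S^{k-1}$. It remains to show that $\E e^\zeta\le e^{\|a\|^2/2}$ for the symmetric variable $\zeta=R\,w\T a\omega$.

Let $\omega_{(1)}$ and $w_{(1)}$ denote first coordinates. Jensen's inequality, with weights proportional to the squared singular values of $a$, gives $\E\|a\omega\|^{2s}\le\|a\|^{2s}\E\omega_{(1)}^{2s}$ for each integer $s\ge1$. Therefore
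\[
\E\zeta^{2s}\le\|a\|^{2s}\,\E R^{2s}\,\E w_{(1)}^{2s}\,\E\omega_{(1)}^{2s}
=\|a\|^{2s}\prod_{i=0}^{s-1}\frac{(n+k-1+2i)(1+2i)^2}{(n+2i)(k+2i)}.
\]
Now $(n+2i)(k+2i)-(n+k-1+2i)(1+2i)=(n-1)(k-1)\ge0$. So $\E\zeta^{2s}\le\|a\|^{2s}(2s-1)!!$, which is the corresponding moment of $N(0,\|a\|^2)$. Summing the series for $\E\cosh\zeta$ completes the proof.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Aza\"is, J.-M., \& Wschebor, M. (2009). \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley.
\item Benaych-Georges, F., \& Nadakuditi, R. R. (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. \emph{Adv. Math.}, 227, 494--521.
\item Bernstein, A., Goldberg, L. R., Gunther, N., Kercheval, A., Lan, T., Lin, Y., \& Yao, D. (2026). Principal component error in high-dimensional factor models. arXiv:2609.20550.
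\item Cand\`es, E. J., Sing-Long, C. A., \& Trzasko, J. D. (2013). Unbiased risk estimates for singular value thresholding and spectral estimators. \emph{IEEE Trans. Signal Process.}, 61, 4643--4657.
\item Choi, Y., Taylor, J., \& Tibshirani, R. (2017). Selecting the number of principal components: Estimation of the true rank of a noisy matrix. \emph{Ann. Statist.}, 45, 2590--2617.
\item Cordero-Erausquin, D. (2002). Some applications of mass transport to Gaussian-type inequalities. \emph{Arch. Ration. Mech. Anal.}, 161, 257--269.
\item Dinh, T. H., Le, C. T., \& Ho, M. T. (2026). Spectral reduction of sample covariance matrices and applications to principal component analysis. arXiv:2612.16989.
\item Goldberg, L. R., Papanicolaou, A., \& Shkolnik, A. (2022). The dispersion bias. \emph{SIAM J. Financial Math.}, 13, 521--550.
\item Gurdogan, H., \& Shkolnik, A. (2024). The quadratic optimization bias of large covariance matrices. arXiv:2410.03053.
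\item Gurdogan, H., \& Shkolnik, A. (2026). Recovery limits for eigenvector alignment in HDLSS spiked covariance models. arXiv:2609.23081.
\item Hall, P., Marron, J. S., \& Neeman, A. (2005). Geometric representation of high dimension, low sample size data. \emph{J. R. Stat. Soc. B}, 67, 427--444.
\item Jones, C. S. (2001). Extracting factors from heteroskedastic asset returns. \emph{J. Financial Econ.}, 62, 293--325.
\item Jung, S., Sen, A., \& Marron, J. S. (2012). Boundary behavior in high dimension, low sample size asymptotics of PCA. \emph{J. Multivariate Anal.}, 109, 190--203.
\item Koltchinskii, V., \& Lounici, K. (2017). Normal approximation and concentration of spectral projectors of sample covariance. \emph{Ann. Statist.}, 45, 121--157.
\item McCann, R. J. (1997). A convexity principle for interacting gases. \emph{Adv. Math.}, 128, 153--179.
\item Mehta, M. L. (2004). \emph{Random Matrices} (3rd ed.). Elsevier.
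\item Nadakuditi, R. R. (2014). OptShrink: An algorithm for improved low-rank signal matrix denoising by optimal, data-driven singular value shrinkage. \emph{IEEE Trans. Inform. Theory}, 60, 3002--3018.
\item Nadler, B. (2008). Finite sample approximation results for principal component analysis: A matrix perturbation approach. \emph{Ann. Statist.}, 36, 2791--2817.
\item Nakayama, Y. (2026). Sub-Gaussian HDLSS principal component analysis: High-probability theory and numerical evidence for NRM, CDM, and block noise reduction. arXiv:2611.29058.
\item Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.}, 9, 1135--1151.
\item \"Ust\"unel, A. S., \& Zakai, M. (2000). \emph{Transformation of Measure on Wiener Space}. Springer.
\item Vovk, V., \& Wang, R. (2021). E-values: Calibration, combination and applications. \emph{Ann. Statist.}, 49, 1736--1754.
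\item Wahl, M. (2022). Lower bounds for invariant statistical models with applications to principal component analysis. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 58, 1565--1589.
\item Yata, K., \& Aoshima, M. (2012). Effective PCA for high-dimension, low-sample-size data with noise reduction via geometric representations. \emph{J. Multivariate Anal.}, 105, 193--215.
\item Zhang, A. R., Cai, T. T., \& Wu, Y. (2022). Heteroskedastic PCA: Algorithm, optimality, and applications. \emph{Ann. Statist.}, 50, 53--80.
\end{list}}

\end{document}
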